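# Compressive Affine Phase Retrieval with an Uncalibrated Detector: Nearly Minimax Convex Recovery under a Random Reference and Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine phase retrieval asks for a signal $\mathbf x$ given the intensities $|\mathbf{Ax}+\mathbf b|^2$, where $\mathbf b$ is a known reference. We let the intensities pass through noise of unknown law, an optional quantizer and an unknown increasing response. The matrix is any bounded $m\times n$ matrix with a restricted eigenvalue bound, such as a typical partial Fourier matrix. The reference entries are independent and uniform on the complex unit disc, and $\|\mathbf{Ax}\|_\infty\le1/2$. The noise is symmetric and log-concave, small compared with the reference, and of width at least about $1/m$.

We first construct a convex program, free of lifting and tuning, that uses only the ranks of the readings. It estimates a fixed $s$-sparse signal once $m\gtrsim s\log^4(mn)$. We then prove lower bounds. Without quantization, they show that its error is minimax up to logarithmic factors for each such matrix and each such noise law. For uniform noise of width $\sigma$ the rate is $\sigma s/m+\sigma^{2/3}s^{1/2}m^{-5/6}$, and the second term is the cost of not knowing the response.

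## 1. Introduction

We study the recovery of a sparse vector $\mathbf x\in\mathbb C^n$ from the readings

$$y_j=g\Big(\big[\,|(\mathbf{Ax})_j+b_j|^2+e_j\,\big]_\Delta\Big),\qquad 1\le j\le m. \tag{1.1}$$

The matrix $\mathbf A$ and the reference $\mathbf b$ are known, and the $e_j$ are noise. The map $[\cdot]_\Delta$ rounds to a grid $o+\Delta\mathbb Z$, and it is the identity if $\Delta=0$. The response $g$ is strictly increasing. We call the detector *uncalibrated* when $g$ is unknown. With Fourier rows, (1.1) models a hologram recorded on a few pixels of a nonlinear camera.

For an ideal detector, uniqueness was studied by Gao, Sun, Wang and Xu [7]. Huang, Sun and Xu [11] proved stability for Gaussian matrices through an $\ell_1$ problem with a nonconvex constraint. Li, Chen and Sun [14] proposed a lifted convex model, with an $\ell_2$, $\ell_1$ or $\ell_\infty$ data term according to whether the noise is Gaussian, Cauchy or uniform. They proved that their solver converges and assessed the recovery numerically. Their work leaves two questions open. What accuracy is possible under a given noise law, and how much must a decoder know about the detector to reach it?

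The difficulties in (1.1) have been treated separately. Unknown responses are handled in [16, 17] for Gaussian matrices, with error of order $m^{-1/2}$. For a known dithered quantizer, Xu and Jacques [20] obtain decay up to $m^{-1/2}$ for restricted isometry matrices, and Chen and Yuan [3, 4] obtain nearly $s/m$ for Gaussian or sub-Gaussian matrices. Uniform noise permits decay $1/m$ in linear regression [21]. Adaptation to unknown irregular noise is achieved in [6, 12], and Compton and Schramm [5] achieve it efficiently in linear regression with symmetric log-concave errors. In these last four works the response is known and the measurements are linear.

Our starting point is a symmetry. If $b_j$ is uniform on a disc, then the field $(\mathbf{Ax})_j+b_j$ is uniformly distributed near the origin. At a dark pixel, its phase is therefore uniform and independent of the reading. Any convex function of the fields that is built from their moduli and the dark readings is then stationary at $\mathbf x$ on average, whatever the detector does. It remains to find such a function with enough curvature. We use maxima over blocks of neighbouring readings, at all dyadic block sizes at once.

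To state the rates, let $p$ be the density of $e_1$ plus an independent uniform variable on $[-\Delta/2,\Delta/2]$. For $0<q\le1/2$, define $Q(q)$ by $\int_{Q(q)}^\infty p=q$, and put

$$\varphi(q)=p(Q(q)),\qquad f(q)=\frac{\sqrt q}{\varphi(q)},\qquad \sigma=\frac1{p(0)},$$

$$R_0=\sqrt{\frac sm}\min_{s/m\le q\le1/2}f(q),\qquad R=\sqrt{\frac sm}\min_{s/m\le q\le1/2}\Big(f(q)+\frac1{mq}\Big). \tag{1.2}$$

### 1.1. Contributions

The following statements hold under Assumptions 2.1–2.3 and up to powers of $\log(mn)$.

First, one convex program attains the error $R$ without knowing $g$, $\Delta$, $s$ or the noise law (Theorem 3.1). The matrix may be deterministic. For a noiseless quantizer of step $\Delta\ge1/s$ the error is $\Delta s/m$, also for partial Fourier matrices.

Second, when $\Delta=0$, the minimax error is $R_0$ if $g$ is known and $R$ if it is not (Theorems 3.1 and 4.1). Knowing the noise law improves neither. To our knowledge, the program, the rate $R$ and its lower bound are new.

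Several ingredients have precedents. Ranks remove an unknown transformation in [10], and the reference acts like Lewbel's special regressor [13]. Convex phase retrieval without lifting originates in [1, 8], where an anchor vector is required. Summing losses over scales resembles composite quantile regression [22]. Block extremes, and rates between $m^{-1/2}$ and $m^{-1}$, occur in boundary estimation [18]. We also use the Lasso cone argument [2], Maurey's covering argument as in [19], subtractive dithering [9], and a Ramsey argument in the manner of [15].

### 1.2. Organization

Section 2 gives the assumptions and the algorithm. Section 3 bounds its error, and Section 4 proves the lower bounds. Section 5 evaluates the rates for particular noises.

### 1.3. Notation

Let $L=\log(mn)$ and $1\le s\le n$. The vector $\mathbf x_{[s]}$ keeps the $s$ largest entries of $\mathbf x$. The positive constants $c,C$ depend at most on the number $\kappa$ below and may change between occurrences. The constant $C_0=C_0(\kappa)$ is fixed and sufficiently large. Mutual information is denoted by $I$.

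## 2. Recovery by Sorted Block Maxima

**Assumption 2.1.** All entries of $\mathbf A\in\mathbb C^{m\times n}$ have modulus at most $1$, and $m\ge C_0sL^4$. For some $\kappa>0$,

$$\|\mathbf{Ah}\|_2\ge\kappa\sqrt m\,\|\mathbf h\|_2\quad\text{whenever}\quad\|\mathbf h\|_1\le8\sqrt s\,\|\mathbf h\|_2. \tag{2.1}$$

Condition (2.1) follows from the restricted isometry property of $\mathbf A/\sqrt m$ of order $Cs$. It therefore holds with high probability for $m\ge Cs\log^4n$ random rows of a Fourier or Hadamard matrix [19].

**Assumption 2.2.** The $b_j$ are independent and uniform on the complex unit disc. The signal is deterministic and $\|\mathbf{Ax}\|_\infty\le1/2$.

**Assumption 2.3.** The $e_j$ are i.i.d. and independent of $\mathbf b$. Either they have an even log-concave density, or they vanish and $\Delta>0$. Moreover,

$$\Delta\le\tfrac1{200},\qquad\mathbb P\big(|e_1|>\tfrac1{200}\big)\le m^{-3},\qquad\sigma\ge C_0L/m.$$

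Then $p$ is even and log-concave, and $\Delta\le\sigma\le1/25$. A log-concave law has a nondecreasing hazard rate. Hence, on $(0,1/2]$ and for $t\ge0$,

$$\varphi\ \text{is nondecreasing},\qquad\frac{\varphi(q)}q\ \text{is nonincreasing},\qquad\varphi(\tfrac12)=\frac1\sigma,\qquad\int_{|u|>t}p\le e^{-2t/\sigma}. \tag{2.2}$$

---

**Sorted Block Maxima (SBM) Algorithm**

**Input:** $\mathbf A$, $\mathbf b$, $\mathbf y$.

**Initials:** Let $J$ be the power of two in $(m/32,m/16]$, and let $\lambda=12L^{3/2}$.

**Step 1.** Sort the readings as $y_{\pi(1)}\le\dots\le y_{\pi(m)}$, breaking ties at random. Put $T_k=\#\{i:y_i\le y_{\pi(k)}\}/m$.

**Step 2.** For $M=2,4,\dots,J$, split the positions $J+1,\dots,2J$ into $K_M=J/M$ consecutive blocks of size $M$. Call this partition $\mathcal B_M$.

**Step 3.** Minimize $\Phi(\mathbf z)+\lambda\|\mathbf z\|_1$ over $\mathbf z\in\mathbb C^n$, where

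$$\Phi(\mathbf z)=\sum_M\frac1{\sqrt{K_M}}\sum_{B\in\mathcal B_M}\max_{k\in B}\Big(|(\mathbf{Az}+\mathbf b)_{\pi(k)}|^2-T_k\Big).$$

**Output:** Any minimizer $\hat{\mathbf x}$.

---

If $g$ is known, the *calibrated version* uses $T_k=g^{-1}(y_{\pi(k)})$ instead.

**Remark 2.4.** Step 3 is a second-order cone program of polynomial size, and its objective is coercive. Introducing one copy of $\mathbf{Az}+\mathbf b$ for each $M$ turns it into a separable problem with $1+\log_2J$ blocks and linear constraints. The inertial proximal ADMM of [14] applies to that form.

## 3. Error Analysis of the SBM Algorithm

**Theorem 3.1.** *Under Assumptions 2.1–2.3, each of the following statements holds with probability at least $1-C/m$.*

*(i) Every output of the SBM algorithm satisfies*

$$\|\hat{\mathbf x}-\mathbf x\|_2\le CL^5R+\frac{\|\mathbf x-\mathbf x_{[s]}\|_1}{\sqrt s}.$$

*(ii) If $\Delta\ge1/s$, or if the calibrated version is used, the same bound holds with $R_0$ in place of $R$.*

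Section 3.1 removes the signal from the probabilistic problem and bounds the slope of $\Phi$ at $\mathbf x$. Sections 3.2 and 3.3 show that moving away from $\mathbf x$ changes the maximizer in many blocks, which forces $\Phi$ to grow. Section 3.4 combines these facts.

### 3.1. Reduction to a signal-free model

For $J<k\le2J$, write $U_k=(\mathbf{Ax}+\mathbf b)_{\pi(k)}$. Put $\vartheta_M=C_1L\sqrt M/m$, where $C_1$ is a large absolute constant. In the calibrated version, and whenever $K_M\Delta>1$, put $\vartheta_M=0$ instead.

**Proposition 3.2.** *On an enlarged probability space there are four independent objects: a real random vector $(\theta_k)$, a uniform permutation $\pi'$, i.i.d. variables $\eta_k$ with density $p$, and i.i.d. variables $\omega_k$ uniform on the unit circle. Put $X_k=\eta_k+\theta_k$, and let $k_B$ maximize $X_k$ over the block $B$. With probability at least $1-C/m$, the following hold.*

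*(a) For $J<k\le2J$, we have $\pi(k)=\pi'(k)$, $U_k=\omega_k|U_k|$, $\frac1{10}\le|U_k|\le\frac12$ and $|U_k|^2-T_k=X_k$.*

*(b) For every $M$, at least half of the blocks $B\in\mathcal B_M$ satisfy $\max_B\theta_k-\min_B\theta_k\le\vartheta_M$.*

*(c) With $\delta_k(\mathbf h)=2\operatorname{Re}\big(\overline{U_k}(\mathbf{Ah})_{\pi(k)}\big)$, every $\mathbf h\in\mathbb C^n$ satisfies*

$$\Big|\sum_MK_M^{-1/2}\sum_{B\in\mathcal B_M}\delta_{k_B}(\mathbf h)\Big|\le\frac\lambda2\|\mathbf h\|_1.$$

*Proof.* By Assumption 2.2, each field $(\mathbf{Ax}+\mathbf b)_j$ has the same density as $b_j$ on the disc of radius $1/2$. Whenever it falls outside that disc, replace it by an independent uniform point of the annulus $1/2<|u|\le1$. The new fields are i.i.d. uniform on the unit disc. Their squared moduli $V_j$ are uniform on $[0,1]$ and independent of their phases. Put $Z_j=V_j+e_j$. Let $\pi'$ sort the values $[Z_j]_\Delta$, with the same tie-breaking, and put $\zeta_k=[Z_{\pi'(k)}]_\Delta$. Then $\pi'$ is uniform and independent of $(\zeta_k)$.

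With probability at least $1-C/m$, all $|e_j|\le1/200$, at least $m/8$ of the $V_j$ are at most $1/7$, and at most $m/32$ of them are at most $3/100$. On this event

$$\tfrac1{50}\le\zeta_k\le\tfrac16,\qquad\tfrac1{100}\le V_{\pi'(k)}\le\tfrac14\qquad(J<k\le2J).$$

A replaced index has a quantized noisy intensity above $1/5$, both before and after replacement. So the replacement changes neither the first $2J$ positions nor their values $T_k$.

Let $\hat F$ be the empirical distribution function of the $Z_j$. Define $\theta_k=\zeta_k-\hat F(\zeta_k+\Delta/2)$, or $\theta_k=0$ in the calibrated version. Thus $\theta_k=\zeta_k-T_k$ on the event above. Almost surely, $(\theta_k)$ is a function of $(\zeta_k)$.

Given $(\zeta_k)$ and $\pi'$, the variables $V_{\pi'(k)}-\zeta_k$ are independent. Their laws are $p$ conditioned on $[-\zeta_k,1-\zeta_k]$. For $\zeta_k\in[1/50,1/6]$, this law is within $m^{-3}$ of $p$ in total variation. A maximal coupling provides the $\eta_k$. Taking $\omega_k$ to be the phase of the new field in row $\pi'(k)$ proves (a) and the independence statement.

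The density of $Z_j$ lies in $[1-m^{-3},1]$ on $[1/50,1/5]$. Apply Bernstein's inequality to the intervals of a grid of mesh $1/m$. With probability at least $1-1/m$,

$$|\hat F(z')-\hat F(z)-(z'-z)|\le C\sqrt{(z'-z)L/m}+CL/m\qquad\big(\tfrac1{50}\le z\le z'\le\tfrac15\big).$$

The $\zeta_k$ are sorted, so at least half of the blocks have $\zeta$-range at most $1/K_M\le32M/m$. If $K_M\Delta>1$, then $\zeta_k$ is constant on such a block. This proves (b).

For (c), condition on everything except the phases. For each $M$ and each column $i$, Hoeffding's inequality gives

$$\Big|K_M^{-1/2}\sum_B2\overline{U_{k_B}}A_{\pi(k_B),i}\Big|\le4\sqrt L$$

outside an event of probability $4e^{-4L}$. Take a union bound, and sum over the at most $3L/2$ values of $M$. ∎

From now on we condition on a vector $(\theta_k)$ that satisfies (b), call the blocks in (b) *good*, and write $\pi$ for $\pi'$. Since $|U+d|^2\ge|U|^2+2\operatorname{Re}(\overline Ud)$, parts (a) and (c) give

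$$\Phi(\mathbf x+\mathbf h)-\Phi(\mathbf x)\ge\mathcal E(\mathbf h)-\frac\lambda2\|\mathbf h\|_1, \tag{3.1}$$

where

$$\mathcal E(\mathbf h)=\sum_MK_M^{-1/2}\sum_{B\in\mathcal B_M}\max_{k\in B}\big(X_k-X_{k_B}+\delta_k(\mathbf h)-\delta_{k_B}(\mathbf h)\big).$$

Every maximum in $\mathcal E$ is nonnegative. We may therefore choose a different block size for each $\mathbf h$ when bounding $\mathcal E$ from below.

### 3.2. Changes of the block maximizers

Fix $t>0$. A set $\mathcal H\subset B$ *contests* $B$ if some $k\in B\setminus\{k_B\}$ satisfies $X_k\ge X_{k_B}-t/100$ and $\{k,k_B\}\cap\mathcal H\ne\emptyset$.

**Lemma 3.3.** *Let $B\in\mathcal B_M$ be good. Every fixed nonempty $\mathcal H\subset B$ contests $B$ with probability at least $c\min(1,\rho|\mathcal H|)$ in each of the following cases:*

*(a) $q=1/M\le1/16$, $\vartheta_M\le q/(16\varphi(q))$ and $\rho=\varphi(q)\min(t/100,\sigma/4)$;*

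*(b) $t\ge400\sigma L$, $\vartheta_M\le t/200$ and $\rho=1$.*

*Proof.* In case (b), (2.2) shows that all $|\eta_k|\le t/400$ with probability at least $1/2$. All the $X_k$ in the block are then within $t/100$ of each other.

In case (a), discard at most half of $\mathcal H$ so that $|\mathcal H|\le M/2$. Subtract a constant so that $|\theta_k|\le\vartheta_M$ on $B$. By (2.2),

$$\vartheta_M\le\frac q{2\varphi(8q)}\le\min\big\{Q(4q)-Q(8q),\ Q(q/2)-Q(q)\big\}.$$

Since $p\le\varphi(8q)$ on $[Q(8q),\infty)$, it follows that

$$\mathbb P(X_k>Q(4q))\le9q/2,\qquad\mathbb P(Q(4q)<X_k\le Q(q))\ge2q.$$

Put $Y=\max_{k\in B\setminus\mathcal H}X_k$. With probability at least $c$, we have $Q(4q)<Y\le Q(q)$ and $X_k<Y$ for all $k\in\mathcal H$. Condition on this event and on $Y$.

Let $t'=\min(t/100,\sigma/4)$. Because $Q(q/2)\ge\sigma/4$, the interval $[Y-t',Y]-\theta_k$ lies in $[-Q(q/2),Q(q/2)]$. There $p\ge\varphi(q/2)\ge\varphi(q)/2$. Hence the events $X_k\ge Y-t'$, $k\in\mathcal H$, have conditional probability at least $\rho/2$ each. They are conditionally independent, and any one of them suffices. ∎

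For $\mathbf d\in\mathbb C^m$, put $\alpha_k=\operatorname{Re}(\overline{\omega_k}d_{\pi(k)})$. We say that $\mathbf d$ *overturns* $B$ if some $k\in B\setminus\{k_B\}$ satisfies

$$X_k\ge X_{k_B}-t/100,\qquad\alpha_k\ge0\ge\alpha_{k_B},\qquad\alpha_k-\alpha_{k_B}\ge t/4.$$

Suppose in addition that $\|\mathbf{Ah}-\mathbf d\|_\infty\le t/100$. By Proposition 3.2(a), the maximum belonging to $B$ in $\mathcal E(\mathbf h)$ is then at least

$$-\frac t{100}+\frac15\cdot\frac t4-\frac{2t}{100}=\frac t{50}. \tag{3.2}$$

**Lemma 3.4.** *Let $M,t,\rho$ be as in either case of Lemma 3.3. Fix a vector $\mathbf d$ with at least $n_0$ entries of modulus at least $t/2$, where $1\le n_0\le m/256$. Put $\mu=\min(K_M,\rho n_0)$. With probability at least $1-2e^{-c\mu}$, the vector $\mathbf d$ overturns at least $c\mu$ blocks of $\mathcal B_M$.*

*Proof.* Note that $\rho\le1$. Select $n_1=\min(n_0,\lceil K_M/(8\rho)\rceil)$ of the large entries, and reveal their positions under $\pi$ one at a time. Call a block full once it holds at least $1/\rho$ of them.

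Before each step, at most $K_M/8$ blocks are full. The good blocks that are not full thus contain at least $3J/8-m/256\ge m/128$ free positions. So each entry lands in such a block with conditional probability at least $1/128$. With probability at least $1-e^{-cn_1}$, this happens at least $n_1/256$ times. One block accounts for at most $2/\rho$ of these landings. If $\mathcal H_B$ is the set of revealed positions in $B$, we obtain

$$\sum_{B\ \mathrm{good}}\min(1,\rho|\mathcal H_B|)\ge\rho n_1/512\ge c\mu.$$

Suppose that $\mathcal H_B$ contests $B$ through the pair $k,k_B$. The member of the pair that carries a large entry has $|\alpha|\ge t/4$, with the required sign, with probability at least $1/3$. Independently, the other member has the required sign with probability at least $1/2$. Given $\pi$, different blocks are independent. Lemma 3.3 and Chernoff's inequality finish the proof. ∎

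### 3.3. Uniform growth of the objective

**Proposition 3.5.** *Fix $r\ge CL^5R$, or $r\ge CL^5R_0$ in the setting of Theorem 3.1(ii). With probability at least $1-C/m$,*

$$\mathcal E(\mathbf h)\ge4\lambda\sqrt s\,r\quad\text{whenever}\quad\|\mathbf h\|_2=r,\ \ \|\mathbf h\|_1\le8\sqrt s\,r.$$

*Proof.* Consider the levels $t=2^i\kappa r/2\le8\sqrt s\,r$ with $i\ge0$. There are at most $CL$ of them. For each one put

$$\nu=r^2/t^2\in\big[1/(64s),\,4/\kappa^2\big],\qquad n_0=\lceil c_1m\nu/L\rceil,$$

with $c_1=c_1(\kappa)$ small, so that $n_0\le m/256$.

For any $\mathbf h$ in the statement, $\|\mathbf{Ah}\|_\infty\le8\sqrt s\,r$. The entries below $\kappa r/2$ contribute at most $\kappa^2mr^2/4$ to $\|\mathbf{Ah}\|_2^2$. By (2.1) and the pigeonhole principle, there is a level $t$ at which $n_0$ entries of $\mathbf{Ah}$ have modulus at least $t$.

Next we cover the vectors $\mathbf{Ah}$. Write $\mathbf h$ as the mean of a random vector whose values are $\mathbf 0$ or a coordinate vector multiplied by $\pm12\sqrt s\,r$ or $\pm12\mathrm i\sqrt s\,r$. Average $\lceil Cs\nu L\rceil$ independent copies and apply $\mathbf A$. By Hoeffding's inequality, the result is within $t/100$ of $\mathbf{Ah}$ in $\ell_\infty$ with positive probability. These averages form a deterministic net with at most $\exp(Cs\nu L^2)$ points.

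Let $D$ be a large constant, fixed before $C_0$ and before the constant in the statement. We claim that for every level there are $M$ and $\rho$ as in Lemma 3.3 such that

$$Ds\nu L^3\le K_M\le\frac{\rho^2m^2\nu}{DsL^5}. \tag{3.3}$$

Granting this, we have $\mu\ge\mu^2/K_M\ge c_1^2Ds\nu L^3$. Lemma 3.4 then holds simultaneously for all levels and all net points with $n_0$ large entries, with probability at least $1-1/m$. By (3.2),

$$\mathcal E(\mathbf h)\ge ct\mu/\sqrt{K_M}\ge c\sqrt D\,L^{3/2}\sqrt s\,r\ge4\lambda\sqrt s\,r.$$

It remains to prove (3.3).

*Case 1: $t\le400\sigma L$.* We use Lemma 3.3(a), for which $\rho\ge\varphi(q)t/(1600L)$. Since $mq/32\le K_M\le mq$, it suffices to find a dyadic $q\le1/16$ with

$$q\ge CDL^3\frac sm,\qquad r\ge C\sqrt D\,L^{7/2}\sqrt{\frac sm}\,f(q),\qquad mqf(q)\ge16C_1L. \tag{3.4}$$

The last inequality gives the required bound on $\vartheta_M$.

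Let $q_0$ attain the minimum that defines $R$. Let $q_1$ be the least $q\in[q_0,1/2]$ with $mqf(q)\ge1$. It exists because $m\sigma$ is large. Either $q_1=q_0$ or $f(q_1)=1/(mq_1)\le1/(mq_0)$, so $\sqrt{s/m}\,f(q_1)\le R$.

Let $q$ be the least power of two that is at least $\min(D'L^3q_1,1/16)$, where $D'$ is large compared with $D$. The first condition in (3.4) holds because $q_1\ge s/m$ and $m\ge C_0sL^4$.

If $D'L^3q_1\le1/16$, then (2.2) gives

$$mqf(q)\ge\sqrt{q/q_1}\ge\sqrt{D'L^3},\qquad f(q)\le\sqrt{q/q_1}\,f(q_1)\le CL^{3/2}f(q_1).$$

Otherwise $q=1/16$. Using $f(q_1)\ge\sigma\sqrt{q_1}$, we get

$$mqf(q)\ge m\sigma/64,\qquad f(q)\le2\sigma\le CL^{3/2}f(q_1).$$

In both situations (3.4) follows.

In the setting of Theorem 3.1(ii), let $q_1$ be the minimizer in the definition of $R_0$. Then $K_M>s$, so $\vartheta_M=0$ and the last condition in (3.4) is not needed.

*Case 2: $t>400\sigma L$.* We use Lemma 3.3(b). Choose $M$ so that $K_M$ is the largest power of two not exceeding $\min\big(J/2,\ m^2\nu/(DsL^5)\big)$. Then (3.3) holds because $m\ge C_0sL^4$.

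If $K_M=J/2$, then $\vartheta_M\le CL/m\le t/200$ by Assumption 2.3. Otherwise

$$\vartheta_M\le\frac{C_1L}{\sqrt{mK_M}}\le C\sqrt D\,L^{7/2}\,\frac{\sqrt{s/m^3}}r\,t\le\frac t{200},$$

because $R\ge\sqrt{s/m^3}$. If $\Delta\ge1/s$, the same argument applies since $R_0\ge\sigma s/m\ge1/m\ge\sqrt{s/m^3}$. In the calibrated version $\vartheta_M=0$. ∎

### 3.4. Proof of Theorem 3.1

Let $r$ be the claimed bound, and suppose that a minimizer has $\|\hat{\mathbf x}-\mathbf x\|_2>r$. By convexity, some $\mathbf h$ with $\|\mathbf h\|_2=r$ satisfies

$$\Phi(\mathbf x+\mathbf h)+\lambda\|\mathbf x+\mathbf h\|_1\le\Phi(\mathbf x)+\lambda\|\mathbf x\|_1.$$

Let $S$ be the support of $\mathbf x_{[s]}$. By (3.1),

$$0\le\mathcal E(\mathbf h)\le\lambda\big(\tfrac32\|\mathbf h_S\|_1-\tfrac12\|\mathbf h_{S^c}\|_1+2\|\mathbf x_{S^c}\|_1\big).$$

Both $\|\mathbf h_S\|_1$ and $\|\mathbf x_{S^c}\|_1$ are at most $\sqrt s\,r$. Hence $\|\mathbf h\|_1\le8\sqrt s\,r$ and $\mathcal E(\mathbf h)\le\frac72\lambda\sqrt s\,r$. This contradicts Proposition 3.5. ∎

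## 4. Lower Bounds and the Cost of an Unknown Response

A decoder is now any measurable, possibly randomized, function of $(\mathbf b,\mathbf y)$. It may depend on $\mathbf A$, $s$ and the noise law. A signal is *admissible* if it is $s$-sparse and $\|\mathbf{Ax}\|_\infty\le1/2$.

**Theorem 4.1.** *Let the matrix, the reference and the noise satisfy Assumptions 2.1–2.3.*

*(i) For every $g$ and every decoder that knows $g$ and the quantizer, there are a grid offset $o$ and an admissible $\mathbf x$ such that*

$$\mathbb P\big(\|\hat{\mathbf x}-\mathbf x\|_2\ge cR_0/\sqrt L\big)\ge1/8.$$

*(ii) Let $\Delta=0$. For every decoder that does not depend on $g$, there are a strictly increasing $g$ and an admissible $\mathbf x$ such that*

$$\mathbb P\big(\|\hat{\mathbf x}-\mathbf x\|_2\ge cR/L\big)\ge1/8.$$

Section 4.1 contains the common preparations, and Section 4.2 proves (i). Section 4.3 bounds the information carried by the order of the readings. Section 4.4 shows that their values add nothing when $g$ is unknown, and proves (ii).

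### 4.1. A prior and a modified noise law

Let the first $s$ entries of $\mathbf x$ be independent random signs times $t/\sqrt s$, and let the others vanish. Here $t\le\epsilon/\sqrt L$ for a small constant $\epsilon$. The variables $(\mathbf{Ax})_j/t$ are uniformly sub-Gaussian, so $\mathbf x$ is admissible with probability at least $0.99$.

Suppose that every rule for guessing the signs makes at least $s/4$ mistakes on average. Then it makes at least $s/8$ mistakes with probability at least $1/7$. Applying this to the signs of $\operatorname{Re}\hat{\mathbf x}$ gives

$$\mathbb P\big(\|\hat{\mathbf x}-\mathbf x\|_2\ge t/3\big)\ge1/7. \tag{4.1}$$

For $0<a\le1/2$, let $p_a$ agree with $p$ on $[-Q(a),Q(a)]$. Outside this interval, put

$$p_a(z)=\varphi(a)\exp\big(-(|z|-Q(a))\varphi(a)/a\big).$$

Write $\psi_a=-\log p_a$ and $H_a(z)=p_a(z)/\int_{|z|}^\infty p_a$. For a log-concave density, $-p'/p$ never exceeds the hazard rate. So $p_a$ is an even log-concave density, and almost everywhere

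$$|\psi_a'|\le H_a\le\varphi(a)/a,\qquad|H_a'|\le H_a^2. \tag{4.2}$$

Under $p_a$, the variable $H_a$ has the law of $\varphi(u\vee a)/(u\vee a)$ with $u$ uniform on $(0,1/2)$. Therefore

$$\int H_a^2\,p_a\le2\log(e/a)\max_{a\le u\le1/2}f(u)^{-2}. \tag{4.3}$$

### 4.2. Known response

*Proof of the first conclusion of Theorem 4.1.* Take $a=\epsilon s/m$, $t=\epsilon R_0/\sqrt L$ and $\bar H=\varphi(a)/a$. By (2.2), $f\ge\sqrt{\epsilon m/s}\,R_0$ on $[a,1/2]$. Together with (4.3), this gives

$$\bar Ht\le1,\qquad t^2\int H_a^2\,p_a\le C\epsilon s/m. \tag{4.4}$$

Let $\eta$ have density $p$. We have $\log(p/p_a)\le\bar H(|z|-Q(a))_+$, and the hazard rate of $p$ is at least $\bar H$ beyond $Q(a)$. Thus $\mathrm{KL}(p\|p_a)\le2a$.

The function $G(\delta)=\mathbb E\,\psi_a(\eta+\delta)$ is even, and $G''(\delta)=\int p(z-\delta)\,d\psi_a'(z)$ almost everywhere. The measure $d\psi_a'$ is carried by $[-Q(a),Q(a)]$, where $p(z-\delta)\le e^{\bar H|\delta|}p_a(z)$. Also $\int p_a\,d\psi_a'=\int(\psi_a')^2p_a$. Hence

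$$\mathrm{KL}\big(p(\cdot-\delta)\,\|\,p_a\big)=\mathrm{KL}(p\|p_a)+G(\delta)-G(0)\le2a+\delta^2e^{\bar H|\delta|}\int H_a^2\,p_a. \tag{4.5}$$

If $\Delta>0$, draw $o$ uniformly from $[0,\Delta)$. Put $Y_j=g^{-1}(y_j)$, and note that $Y_j$ determines $o$. Given $\mathbf x$ and $b_j$, the variable $Y_j-|b_j|^2$ has density $p(\cdot-\delta_j)$, where

$$|\delta_j|\le2|(\mathbf{Ax})_j|+|(\mathbf{Ax})_j|^2.$$

Since $t$ is small and $\bar Ht\le1$, sub-Gaussianity gives $\mathbb E\,\delta_j^2e^{\bar H|\delta_j|}\le Ct^2$. The pairs $(b_j,Y_j)$ are independent given $(\mathbf x,o)$. By (4.4) and (4.5),

$$I(\mathbf x;\mathbf b,\mathbf y,o)\le\sum_jI(\mathbf x;b_j,Y_j\mid o)\le\sum_jI(\mathbf x;Y_j\mid b_j)\le C\epsilon s.$$

The signs are independent, so their individual mutual informations with the data sum to at most $C\epsilon s$. For small $\epsilon$, Pinsker's inequality shows that every rule makes at least $s/4$ mistakes on average. Now apply (4.1), discard the inadmissible signals, and fix $o$ and $\mathbf x$. ∎

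### 4.3. Information in the order of the readings

Let $\Delta=0$, and put

$$\Lambda=\min_{0<u\le1/2}\Big(f(u)+\frac1{mu}\Big).$$

Since $f(u)\ge\sigma\sqrt u$, we have $4/m\le\sigma^{2/3}m^{-1/3}\le\Lambda\le1$.

**Proposition 4.2.** *Suppose that $\|\mathbf{Ax}\|_\infty\le1/2$, and that $\mathbf x'$ is obtained by adding $\tau\in[-1/2,1/2]$ to one entry of $\mathbf x$. The laws of $(\mathbf b,\pi)$ under $\mathbf x$ and $\mathbf x'$ have total variation distance at most*

$$C|\tau|L\sqrt m/\Lambda+4m^{-2}.$$

Most of the information lies in readings whose noise is extreme. We cancel their motion by an order-preserving deformation of the real line, and then bound the cost of that deformation.

*Proof.* Replace the noise density by $p_a$ with $a=m^{-3}$. This changes each law by at most $2m^{-2}$.

Move the signal at unit speed from $\mathbf x$ to $\mathbf x'$. At a given point of the segment, let $V_j$ be the intensities and $\delta_j$ their velocities. Then $|\delta_j|\le4$. The $V_j$ are independent and have densities at most $1$, because the annulus $v\le|u|^2\le v'$ has $v'-v$ times the area of the unit disc. Put $Z_j=V_j+e_j$.

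*Step 1: extreme noise values.* Let $q=2/(m\Lambda)\in[2/m,1/2]$, so that $f\ge\Lambda/2$ on $[q,1/2]$. Put

$$\bar H=\varphi(q)/q,\qquad\xi_j=\min(H_a(e_j),\bar H),\qquad\gamma_j=(H_a(e_j)-\bar H)_+,\qquad\beta_j=\gamma_j+\Lambda^{-1}\mathbf 1_{\{\gamma_j>0\}}.$$

The variable $\xi_j$ has the law of $H_q$ under $p_q$. Moreover $\mathbb P(\gamma_j>0)\le2q$ and $\mathbb E\gamma_j\le2\varphi(q)\log(eq/a)$. Using (4.3) and $\varphi(q)\le2\sqrt q/\Lambda$, we obtain

$$\mathbb E\,\xi_j^2\le CL/\Lambda^2,\qquad\mathbb E\,\beta_j\le CL\sqrt q/\Lambda. \tag{4.6}$$

*Step 2: the deformation.* Fix $\mathbf b$, and regard all quantities as functions of $\mathbf Z\in\mathbb R^m$. Define

$$w_{ij}=e^{-|Z_i-Z_j|/\Lambda},\qquad N_j=\bar H^2+\sum_i\gamma_i^2w_{ij},\qquad v_j=\frac1{N_j}\sum_i\delta_i\gamma_i^2w_{ij},\qquad u_j=\delta_j-v_j.$$

The vector field $\mathbf v$ is bounded and Lipschitz, and $v_i=v_j$ whenever $Z_i=Z_j$. So it is tangent to the walls of each chamber $\mathcal C=\{Z_{i_1}<\dots<Z_{i_m}\}$.

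Let $P=\prod_jp_a(Z_j-V_j)$. The divergence theorem gives $\int_{\mathcal C}\operatorname{div}(P\mathbf v)=0$. The derivative of the probability of $\mathcal C$ along the segment is therefore

$$-\int_{\mathcal C}\operatorname{div}(P\boldsymbol\delta)=-\int_{\mathcal C}\operatorname{div}(P\mathbf u)=-\int_{\mathcal C}\Xi\,P,$$

where $\Xi=\sum_jD_ju_j$ and $D_j=\partial_j-\psi_a'(e_j)$. After summing over chambers and averaging over $\mathbf b$, it suffices to prove

$$\mathbb E\,\Xi^2\le CmL^2/\Lambda^2. \tag{4.7}$$

*Step 3: the cost.* For $i\ne j$, two integrations by parts give

$$\mathbb E[D_iu_i\,D_ju_j]=\mathbb E[\partial_ju_i\,\partial_iu_j]. \tag{4.8}$$

This identity extends from smooth fields to bounded Lipschitz fields by mollification.

By (4.2), $|\partial_j\gamma_j^2|\le2\gamma_j(\bar H+\gamma_j)^2\le4\gamma_jN_j$. For $i\ne j$,

$$\partial_iv_j=\frac{\delta_i-v_j}{N_j}\,\partial_i(\gamma_i^2w_{ij}),\qquad\text{so}\qquad|\partial_iu_j|\le C\beta_iw_{ij}\frac{N_i}{N_j}.$$

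Consequently,

$$|\partial_ju_i\,\partial_iu_j|\le C\beta_i\beta_jw_{ij}^2. \tag{4.9}$$

On the diagonal,

$$\partial_jv_j=\frac1{N_j}\Big(u_j\,\partial_j\gamma_j^2+\sum_{i\ne j}(\delta_i-v_j)\gamma_i^2\,\partial_jw_{ij}\Big).$$

Hence $|D_ju_j|\le C(\xi_j+\gamma_j|u_j|+\Lambda^{-1})$. The definition of $u_j$ gives $|u_j|\le8(N_j-\gamma_j^2)/N_j$, and thus

$$\gamma_j^2u_j^2\le64\min\big(\gamma_j^2,\,N_j-\gamma_j^2\big)\le64\Big(\xi_j^2+\sum_{i\ne j}\gamma_i\gamma_j\sqrt{w_{ij}}\Big). \tag{4.10}$$

The density bound on $V_i$ gives $\mathbb E[\sqrt{w_{ij}}\mid\mathbf e]\le4\Lambda$ for $i\ne j$. Combining this with (4.6) and (4.8)–(4.10), we get

$$\mathbb E\,\Xi^2\le C\big(m\,\mathbb E\xi_1^2+m\Lambda^{-2}+m^2\Lambda(\mathbb E\beta_1)^2\big)\le C\Big(\frac{mL}{\Lambda^2}+\frac{m^2L^2q}\Lambda\Big).$$

Since $q=2/(m\Lambda)$, this proves (4.7). ∎

### 4.4. Unknown response

Call a decoder *ordinal* if it uses only $\mathbf b$ and the order $\pi$. Its performance does not depend on $g$.

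**Proposition 4.3.** *Let $\Delta=0$, let $\mathbf x$ have a finitely supported prior, and fix $r>0$ and $0<\varepsilon<1$. Say that a decoder errs if $\|\hat{\mathbf x}-\mathbf x\|_2\ge r$. If every ordinal decoder errs with probability at least $\alpha$, then every decoder that does not depend on $g$ errs with probability at least $\alpha-3\varepsilon$ for some strictly increasing $g$.*

*Proof.* Cut $\mathbb R$ into $N$ consecutive intervals so that, with probability at least $1-\varepsilon$, the noisy intensities lie in distinct intervals. Let $\mathbf k\in\{1,\dots,N\}^m$ record their intervals.

For an $m$-element set $E\subset\mathbb N$, define an ordinal decoder $\mathcal D_E$ as follows. It assigns the elements of $E$ to the rows in the order $\pi$, adds independent uniform variables on $[0,1/2]$, and runs the given decoder on these artificial readings.

Colour $E$ by the list of numbers $\mathbb P(\mathcal D_E\text{ errs},\ \mathbf k=\mathbf k^0)$, indexed by $\mathbf k^0$ and rounded down to multiples of $\varepsilon N^{-m}$. There are finitely many colours. By Ramsey's theorem, there are integers $l_1<\dots<l_N$ whose $m$-element subsets all have the same colour. Let $E_0$ be one such subset.

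Fix a strictly increasing $\phi:\mathbb R\to(0,1)$, and take independent $\chi_k$ uniform on $[0,1/2]$. On the $k$th interval, put

$$g(z)=l_k+\chi_k+\frac\varepsilon{2m}\phi(z).$$

This function is strictly increasing. Given noisy intensities with distinct labels $\mathbf k^0$, the law of the readings is within $\varepsilon$ in total variation of the law of the artificial readings for $E=\{l_{k^0_j}:1\le j\le m\}$.

Sum over $\mathbf k^0$ and use the common colour. The error probability, averaged over $(\chi_k)$, is at least $\mathbb P(\mathcal D_{E_0}\text{ errs})-3\varepsilon$. Some realization of $g$ attains this bound. ∎

*Proof of the second conclusion of Theorem 4.1.* Use the prior of Section 4.1 with $t=\epsilon\sqrt{s/m}\,\Lambda/L$. By Proposition 4.2, flipping one sign of an admissible signal changes the law of $(\mathbf b,\pi)$ by at most $1/4$ in total variation. Inadmissible signals have prior mass at most $0.01$. Hence an ordinal rule guesses each sign wrongly with probability at least $1/4$, and (4.1) holds for every ordinal decoder.

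Apply Proposition 4.3 with $\varepsilon=10^{-3}$ and discard the inadmissible signals. This proves the claim with $\sqrt{s/m}\,\Lambda$ in place of $R$. In view of the first conclusion, it remains to check that

$$R\le R_0+\sqrt{s/m}\,\Lambda.$$

If a minimizer defining $\Lambda$ is at least $s/m$, then $R=\sqrt{s/m}\,\Lambda$. Otherwise $\Lambda\ge1/s\ge1/(mq)$ for all $q\ge s/m$, and the inequality follows from (1.2). ∎

## 5. Rates for Particular Noises

Assumptions 2.1–2.3 remain in force. Each rate below is obtained by inserting $\varphi$ into (1.2). The upper and lower bounds differ by a factor of at most $CL^6$.

### 5.1. Gaussian noise

For Gaussian or Laplace noise and $\Delta=0$, the minimum of $f$ is comparable to $f(1/2)$. Thus

$$R\asymp R_0\asymp\sigma\sqrt{s/m}.$$

Not knowing the response costs at most logarithmic factors.

### 5.2. Bounded noise

Let $\Delta=0$, and let $p$ be a rescaling of $(1-z^2)^{\alpha-1}$ on $(-1,1)$, with $1\le\alpha\le2$. Then $\varphi(q)\asymp q^{1-1/\alpha}/\sigma$, so

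$$R_0\asymp\sigma\Big(\frac sm\Big)^{1/\alpha},\qquad R\asymp R_0+\sqrt{\frac s{m^3}}\,(\sigma m)^{2\alpha/(2+\alpha)}.$$

For uniform noise, which is the case $\alpha=1$, this becomes

$$R_0=\frac{\sigma s}m,\qquad R\asymp\frac{\sigma s}m+\frac{\sigma^{2/3}s^{1/2}}{m^{5/6}}.$$

Up to logarithmic factors, calibration brings no gain while $m\lesssim\sigma^2s^3$. Beyond that point, the best error with an unknown response decays like $m^{-5/6}$ instead of $m^{-1}$.

### 5.3. Quantization

Let $e_j=0$ and $1/s\le\Delta\le1/200$. Then $\varphi\equiv1/\Delta$, and Theorem 3.1(ii) bounds the error for an $s$-sparse signal by $CL^5\Delta s/m$. The algorithm knows neither the grid nor $g$. By Theorem 4.1(i), knowing both improves the worst-case error by at most logarithmic factors.

**Remark 5.1.** The results have the following limits.

- The guarantee holds for each fixed signal, not for all signals simultaneously.
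- The reference is complex even when $\mathbf A$ and $\mathbf x$ are real, and its radius is at least twice the peak of $\mathbf{Ax}$.
- The Cauchy noise tested in [14] is not covered.
- The responses used in Theorem 4.1(ii) are rough, so a smoothness assumption on $g$ may reduce the cost of not knowing it.
- The powers of $L$ have not been optimized, and we report no numerical experiments.

## References

1. S. Bahmani and J. Romberg, Phase retrieval meets statistical learning theory: a flexible convex relaxation, *AISTATS*, 2017.
2. P. Bickel, Y. Ritov and A. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, *Ann. Statist.* 37 (2009).
3. J. Chen and M. Yuan, One-bit phase retrieval: optimal rates and efficient algorithms, preprint, 2024.
4. J. Chen and M. Yuan, Optimal quantized compressed sensing via projected gradient descent, preprint, 2024.
5. S. Compton and T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402.
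6. S. Compton and G. Valiant, Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.
7. B. Gao, Q. Sun, Y. Wang and Z. Xu, Phase retrieval from the magnitudes of affine linear measurements, *Adv. Appl. Math.* 93 (2018).
8. T. Goldstein and C. Studer, PhaseMax: convex phase retrieval via basis pursuit, *IEEE Trans. Inform. Theory* 64 (2018).
9. R. Gray and T. Stockham, Dithered quantizers, *IEEE Trans. Inform. Theory* 39 (1993).
10. A. Han, Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator, *J. Econometrics* 35 (1987).
11. M. Huang, S. Sun and Z. Xu, Affine phase retrieval for sparse signals via $\ell_1$ minimization, arXiv:2209.08935.
12. Y.-C. Kao, M. Xu and C.-H. Zhang, Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation, *COLT*, 2024.
13. A. Lewbel, Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables, *J. Econometrics* 97 (2000).
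14. P. Li, W. Chen and Q. Sun, Inertial proximal ADMM for separable multi-block convex optimizations and compressive affine phase retrieval, arXiv:2012.13771.
15. S. Moran, M. Snir and U. Manber, Applications of Ramsey's theorem to decision tree complexity, *J. ACM* 32 (1985).
16. M. Neykov, Z. Wang and H. Liu, Agnostic estimation for misspecified phase retrieval models, *NIPS*, 2016.
17. Y. Plan and R. Vershynin, The generalized Lasso with non-linear observations, *IEEE Trans. Inform. Theory* 62 (2016).
18. M. Reiß and L. Selk, Efficient estimation of functionals in nonparametric boundary models, *Bernoulli* 23 (2017).
19. M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, *Comm. Pure Appl. Math.* 61 (2008).
20. C. Xu and L. Jacques, Quantized compressive sensing with RIP matrices: the benefit of dithering, *Inf. Inference* 9 (2020).
21. Y. Yi and M. Neykov, Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise, arXiv:2108.07630.
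22. H. Zou and M. Yuan, Composite quantile regression and the oracle model selection theory, *Ann. Statist.* 36 (2008).
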